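# Depth Takes a Root of the Condition Number: The Sample Complexity of Linear Networks on Anisotropic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Anisotropic inputs slow down gradient-based training, and the standard convergence bounds for linear networks are polynomial in the condition number $\kappa$ of the input covariance. We prove that depth changes this dependence. We study Gaussian linear regression with an arbitrary unknown covariance, learned layer by layer with single-sample stochastic gradient descent (SGD). With noisy labels, $O(\log\kappa)$ layers and a data-independent schedule of learning rates and weight decay, $\mathrm{poly}(d,\log\kappa)$ samples suffice in dimension $d$, because the sampling noise itself whitens the hidden features. With $L$ hidden layers and added label noise, $\mathrm{poly}(d,L)\,\kappa^{O(1/L)}$ samples suffice. The order $1/L$ of this exponent is optimal for stable layer-wise training with polynomially bounded hidden weights. A two-layer network needs $\kappa^{\Omega(1)}$ samples under every stable schedule, at every width and however small its initialization. Linear networks that represent the same functions can therefore differ exponentially in sample complexity.

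## 1 Introduction

A deep linear network computes only linear functions, so anything it gains from depth must come from training. Anisotropic data is the natural place to look for such a gain. The largest input variance limits the learning rate, the smallest sets the training time, and their ratio $\kappa$ governs the cost of gradient descent on a linear model. Whether extra layers change the order of this cost for the squared loss is a question that goes back to Saxe et al. (2014) and Arora et al. (2018).

Watanabe et al. (2026a) made the difficulty explicit for two layers and a covariance with one spike. Under gradient flow from small weights, a conservation law keeps the hidden layer close to rank one. The network first moves along the input-output correlation. It then needs a later phase, whose speed is set by the variance in a second, typically weak, direction. Their paper closes by asking what happens with more layers and more spikes, and whether learning-rate schedules can exploit the anisotropy.

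We address these questions in terms of the number of samples needed for a given generalization error. The key fact is that SGD violates the conservation law in a systematic direction: it contracts a hidden layer most where the variance of its input is largest. One layer can remove a limited range of scales from the spectrum, and the next layer continues from there.

We establish three results.

- **Logarithmic depth removes the polynomial dependence on $\kappa$.** For every covariance, layer-wise SGD on the original labels learns from $\mathrm{poly}(d,\log\kappa)$ samples, with no momentum, normalization or injected noise (Theorem 4.1).
- **There is a depth hierarchy.** Stable layer-wise SGD with $L$ polynomially bounded hidden layers, when allowed to add label noise, has sample complexity $\kappa^{\Theta(1/L)}$ (Theorems 4.2 and 4.3, Corollary 4.4).
- **Two layers are not enough.** A two-layer network needs polynomially many samples in $\kappa$, even if its stable learning rates are chosen adaptively with full knowledge of the problem (Theorem 4.5).

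### 1.1 Related Work

Arora et al. (2018) showed that depth acts as a preconditioner, and exhibited acceleration for $\ell_p$ losses with $p>2$. For the squared loss, Du & Hu (2019) obtained the shallow rate $O(\kappa\log(1/\varepsilon))$ for wide linear networks. Agarwal et al. (2024) obtained a local $\sqrt\kappa$ rate for an idealized form of layer stacking, which adds one layer per iteration. Watanabe et al. (2026b) proved that depth improves the loss exponent of gradient flow on difficult power-law tasks, and that this gain is a reparameterization of time by the predictor norm. We count samples, which no change of clock can reduce. Pang et al. (2026) study layer-wise learning rates over the first two steps of training. For shallow models, accelerated SGD remains polynomial in $\kappa$ (Jain et al., 2018).

The mechanism we use is known qualitatively. Kunin et al. (2021) and Ziyin et al. (2024) describe how SGD breaks the conservation laws of gradient flow, and the latter connect the resulting drift to warm-up. Blanc et al. (2020), Damian et al. (2021) and Li et al. (2022) show that label noise drives SGD toward flat minima. Maennel et al. (2020) found that training on random labels aligns weights with the input covariance and can speed up later training.

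Layer-wise training follows Bengio et al. (2007). Composing mild spectral filters to reach a good condition number in logarithmically many rounds is the idea of the Newton–Schulz iteration (Higham, 2008). What we add is a finite-sample proof that SGD performs such a composition, with errors uniform in $\kappa$, and lower bounds showing that the layers are needed.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E_t$ for expectation given everything before sample $t$.

### 2.1 Generative model

Each step uses one fresh sample
$$x\sim\mathcal N(0,\Sigma),\qquad y=\beta^\top x+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2),$$
where $x\in\mathbb R^d$ and $\xi$ are independent and $\sigma\ge0$. For $\kappa\ge2$, an *instance* is any choice of $(\Sigma,\beta,\sigma)$ with
$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \mathbb E y^2\le1.$$
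After scaling, this includes covariances with any number of spikes. A single spike of magnitude $\rho$ has $\kappa=1+\rho$. The generalization error of a predictor $f$ is $\mathcal E=\mathbb E_x(f(x)-\beta^\top x)^2$.

### 2.2 Deep linear network

The network is $f(x)=a^\top W_L\cdots W_1x$, with a head $a\in\mathbb R^d$ and hidden layers $W_\ell\in\mathbb R^{d\times d}$. Initially $a=0$ and $W_\ell=I$. Scaled orthogonal initializations reduce to this one by changing bases and rescaling the learning rates.

*Layer-wise SGD* runs through stages $\ell=1,\dots,L$. In stage $\ell$, put $W=W_\ell$, $u=W_{\ell-1}\cdots W_1x$ and $h=Wu$. Let $S$ and $H=WSW^\top$ be the covariances of $u$ and $h$. One step makes the simultaneous updates
$$a\leftarrow\omega_ta+\eta_tr_th_t,\qquad W\leftarrow W+\gamma_tr_t\,a\,u_t^\top,\qquad r_t=y_t-a^\top h_t.\tag{1}$$
Here $\eta_t,\gamma_t\ge0$ are learning rates and $\omega_t\in[0,1]$ implements weight decay on the head. The later layers still equal $I$, so (1) is exactly an SGD step on the whole network in which the other layers have learning rate zero.

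A schedule may add independent centered Gaussian noise to $y_t$. In our upper bounds the schedule is fixed in advance. In our lower bounds the rates, noise levels and stage lengths may depend on the instance and on the whole past.

### 2.3 Stable training

A run is **$n$-stable** if it has at most $n$ steps and, at each step,
$$\mathbb E_tr_t^2\le n,\qquad \eta_t\|H\|\le n,\qquad \gamma_t\|a\|^2\|S\|\le n,\qquad \eta_t\gamma_t\|S\|\le n.\tag{2}$$
The three products compare the learning rates with the two diagonal blocks and the mixed block of the Hessian. Ordinary stability asks for such quantities to be of order one, so (2) is permissive.

A run is **$n$-tame** if it is $n$-stable and $\|W_\ell\|\le n$ for all $\ell$ throughout. The head is not required to be bounded, so tameness does not restrict the functions that the network can represent.

## 3 Learning Dynamics in Deep Linear Networks under Arbitrary Covariance

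### 3.1 Motivating Observation

Suppose the rates are constant and there is no weight decay. Gradient flow then conserves $WW^\top/\gamma-aa^\top/\eta$, whereas one step of (1) changes this matrix by exactly
$$r^2\left(\gamma\|u\|^2aa^\top-\eta\,hh^\top\right).$$
When $\gamma$ is much smaller than $\eta$, the second term dominates and contracts $W$ along the high-variance features. This suggests that the head can tolerate a larger learning rate after each stage, while the weak features are almost unchanged.

There are two obstacles to a proof. The weak directions never equilibrate within our sample budget. Moreover, the signal exerts a rank-one force on $W$ that can be much stronger than the noise-induced contraction. Weight decay will deal with the first obstacle, and a matrix logarithm with the second.

### 3.2 Theoretical Analysis

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$. Let $k$ and then $C_0$ be sufficiently large absolute integer constants. With $P$ as in the table below, set
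$$\eta=P^{-4},\qquad\gamma=P^{-3k},\qquad\tau=P^{2k}.$$

| | Schedule A | Schedule B |
|---|---|---|
| Parameter | $\alpha\in(0,1]$ | $b=\lceil8\kappa^{1/L}\rceil$ |
| Depth $L$ | $\lceil4\alpha^{-1}\log\kappa\rceil$ | arbitrary |
| $P$ | $\lceil C_0(d+\alpha^{-1}+\log(L/\delta))\rceil$ | $\lceil C_0(d+b+\log(L/\delta))\rceil$ |
| Added noise variance | $0$ | $P^8$ |
| Hidden rate $\gamma_t$ | $\gamma$ | $\gamma/(1+P^8)$ |
| Decay $\mu$ | $P^{-16}$ | $1$ |
| Stage length $T$ | $1/(\gamma\eta)$ | $b^2/(\gamma\eta)$ |
| Warm-up factor $q$ | $e^{\alpha/2}$ | $b/2$ |
| Final spectral floor $m$ | $\alpha/16$ | $1/(16b)$ |

Both schedules have two phases. In the **whitening phase**, stage $\ell$ takes $T$ steps with $\eta_t=\eta q^{\ell-1}$ and $\omega_t=1-\eta\mu$. In the **fitting phase**, only the head is trained, on the original labels, with $\omega_t=1$ and $\eta_t=q^Lm\varepsilon/(3d)$. This phase takes
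$$n_{\rm fit}=\left\lceil\frac{3d}{m^2\varepsilon}\log\frac{2P^{19}}{\varepsilon}\right\rceil$$
steps.

#### 3.2.1 Reduction to a Matrix Differential Equation

In stage $\ell$, multiply $u$ by $q^{(\ell-1)/2}$ and divide $a$ by the same factor. For Schedule B, also divide the labels and the head by $(1+P^8)^{1/2}$. We use these normalized variables in this section and in Appendices A–C. The update becomes (1) with the constant parameters $(\omega_t,\eta_t,\gamma_t)=(1-\eta\mu,\eta,\gamma)$. A stage that ends with covariance $H$ passes $S=qH$ to the next stage.

Within a stage, write $u=S^{1/2}z$ with $z\sim\mathcal N(0,I)$, and write the training label as $y=\phi^\top z+\xi$. Its variance is at most one. In Schedule B, $\|\phi\|^2\le P^{-8}$ and $\operatorname{Var}\xi\ge1/2$.

Define the ridge solution for the head and its residual by
$$F=WS^{1/2},\qquad \hat a=(H+\mu I)^{-1}F\phi,\qquad \hat e=\phi-F^\top\hat a.$$
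The singular value decomposition of $F$ gives
$$F\hat e=\mu\hat a,\qquad\|\hat a\|\le\frac{\|\phi\|}{2\sqrt\mu},\qquad\|F^\top\hat a\|\le\|\phi\|,\qquad\|\hat e\|\le\|\phi\|.\tag{3}$$

Divide each stage into blocks of $\tau$ steps. Let $W(s)$ interpolate linearly between block endpoints, in the slow time $s=\gamma\eta t$ measured from the start of the stage.

**Lemma 3.1.** *With probability at least $1-\delta$, the following holds for every block. Suppose that $S\preceq I$ and $\|H\|\le2$ at the start of this block and of all earlier blocks. Then throughout the block $\|a\|^2\le P^2/\mu$, $\|H\|\le3$, and*
$$\dot W=\eta^{-1}\hat a\hat e^\top S^{1/2}-\frac R2H(H+\mu I)^{-1}WS+E,\qquad\|E\|\le5\eta+\sqrt\mu\,\|\phi\|^2.\tag{4}$$
*Here $R$ is the block average of $\mathbb E_tr_t^2$, and $R\le2$.*

Appendix A contains the proof. No estimate in it involves the smallest eigenvalue of $S$.

#### 3.2.2 The Spectral Filter of One Layer

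**Original labels.** For small $\mu$, the first term of (4) is a rank-one stretch that need not be small. The next result shows that it cannot spoil either end of the spectrum.

**Proposition 3.2.** *Let $0\prec S\preceq I$ have eigenvalues $\lambda_i$, and let $0<\zeta\le1/50$. Let $W$ be a Lipschitz path on $[0,s_1]$, with $s_1\le1$ and $W(0)=I$. Suppose that at almost every time at which $W$ is invertible,*
$$\dot W=vv^\top W^{-\top}-\frac R2WS+E,\tag{5}$$
*where the time-dependent $v,R,E$ satisfy $\|v\|\,\|F^\top v\|\le\zeta$, $0\le R\le2$ and $\|E\|\le\zeta$. Put $\vartheta=\int_0^sR$. Then $\|W^{-1}\|\le3$, and every eigenvalue of $H(s)$ lies in*
$$\Big[(1-130\sqrt{d\zeta})\min_i\lambda_ie^{-\vartheta\lambda_i},\ \ \max_i\lambda_ie^{-\vartheta\lambda_i}+9\zeta\Big].$$

The error at the lower end is multiplicative. A polynomially small $\zeta$ therefore controls exponentially small eigenvalues.

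**Added noise.** In Schedule B the signal term is negligible. We can then follow the dynamics for much longer, and one layer removes a factor of order $b$.

**Proposition 3.3.** *Let $m_0I\preceq S\preceq I$ with $m_0>0$, and let $b\ge1$. Suppose that a Lipschitz path with $W(0)=I$ satisfies*
$$\dot W=-\frac R2H(H+I)^{-1}WS+E,\qquad \frac12\le R\le2,\qquad\|E\|_F\le\frac1{8b^3}$$
*almost everywhere on $[0,s_1]$, where $s_1\le b^2$. Then $\|H\|\le2$ throughout. If $s_1=b^2$, the eigenvalues of $H(s_1)$ lie in $[\min\{m_0/4,\,1/(8b^2)\},\ 2/b]$.*

Both propositions are proved in Appendix B.

## 4 Generalization Error as a Function of Depth

### 4.1 Upper Bounds

Composing the filters leaves the head with a well-conditioned problem. Say that a run *whitens* if, at the end of the whitening phase,
$$mI\preceq q^L\operatorname{Cov}(W_L\cdots W_1x)\preceq I.$$

**Theorem 4.1 (logarithmic depth).** *Run Schedule A on any instance with $\sigma^2\ge\alpha$. On an event of probability at least $1-\delta$, the run whitens and the expected final error, given the whitening phase, is at most $\varepsilon$. The number of samples is*
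$$\lceil4\alpha^{-1}\log\kappa\rceil\,P^{3k+4}+O\!\left(\frac d{\alpha^2\varepsilon}\log\frac P\varepsilon\right).$$
*For arbitrary $\sigma\ge0$, on an event of probability at least $1-\delta$, either the same conclusions hold or some iterate of the whitening phase already has $\mathcal E<\alpha$.*

For fixed $\alpha,\varepsilon,\delta$, the sample size is $\mathrm{poly}(d,\log\log\kappa)\cdot\log\kappa$. Noiseless labels are covered by taking $\alpha=\varepsilon$.

**Theorem 4.2 (every depth).** *Run Schedule B on any instance, with any $L\ge1$. On an event of probability at least $1-\delta$, the run whitens and the expected final error, given the whitening phase, is at most $\varepsilon$. The number of samples is at most*
$$\big(d+\kappa^{1/L}+\log(L/\delta)\big)^{O(1)}\left(L+\varepsilon^{-1}\log(2/\varepsilon)\right).$$

Appendix C proves both theorems.

### 4.2 Lower Bounds

The hard instances have spikes at several separated scales. They have $\beta^\top\Sigma\beta=1/2$, so the zero predictor has $\mathcal E=1/2$. Any noise level $\sigma^2\le1/2$ may be used.

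**Theorem 4.3.** *Let $d\ge3^L$, and let $n$ be an integer with $C_0d\le n\le\kappa^{1/(14L+9)}$. There is an instance on which every layer-wise schedule with $L$ hidden layers satisfies*
$$\Pr\big(\text{the run is $n$-tame and some iterate has }\mathcal E<1/4\big)\le2/n.$$

*Proof sketch.* A layer is updated only along its own inputs. It therefore stays close to the identity on directions whose variance is polynomially smaller than the largest one. We choose a spectrum in which each stage can remove only one level, so the final features still contain a direction far stronger than the target. That direction limits the learning rate of the head. The full proof is in Appendix D. ∎

Let $N(L,d,\kappa)$ be the least integer $n$ for which some layer-wise schedule has the following property: on every instance, with probability at least $2/3$, its run is $n$-tame and ends with $\mathcal E<1/4$.

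**Corollary 4.4 (depth hierarchy).** *There is an absolute constant $C_1$ such that, whenever $d\ge3^L$ and $\kappa\ge(C_0d)^{23L}$,*
$$\kappa^{1/(23L)}\le N(L,d,\kappa)\le\kappa^{C_1/L}.$$

For a two-layer network, (1) already trains all the parameters together. In this case we can also drop the bound on the weights. This matters for small initialization, where the weights grow by an arbitrarily large factor.

**Theorem 4.5 (two layers).** *Let $n$ be an integer with $C_0\le n\le\kappa^{1/26}$. There is an instance with $d=5$ for which the following holds. Take $f(x)=a^\top Wx$ of any width. Suppose that initially $\|a\|\,\|W\|\le n$, and that the columns of $W$ are nonzero with norms within a factor $n$ of each other. Then every schedule in (1) satisfies*
$$\Pr\big(\text{the run is $n$-stable and some iterate has }\mathcal E<1/4\big)\le2/n.$$

The proof is in Appendix E. The Gaussian initialization of Watanabe et al. (2026a) meets these conditions with probability tending to one as $n\to\infty$, uniformly over scales at most one. On the same five-dimensional instance with $\sigma^2=1/2$, Theorem 4.1 uses $(\log\kappa)^{1+o(1)}$ samples.

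## 5 Discussion and Conclusion

Depth changes the order of the sample complexity of SGD on linear regression. The effect comes from sampling noise, so the gradient-flow limit does not capture it. The noise contracts strong features, warm-up converts this contraction into faster progress on weak features, and each new layer repeats the process at lower variance.

The results have a definite scope. The polynomial in $d$ has a large, unoptimized degree, and Corollary 4.4 determines the exponent of $\kappa$ only up to a constant factor. The inputs are Gaussian. The upper bound at fixed depth uses added label noise, although the bound at logarithmic depth does not. The separation concerns networks trained by SGD, since ordinary least squares has no dependence on $\kappa$ in exact arithmetic.

For two or more hidden layers, our lower bound concerns layer-wise training. It extends to training all layers together as long as also $\|W_\ell^{-1}\|\le n$ (Appendix D). We leave open whether a network of fixed depth can do better by revisiting its layers and making some of them nearly singular.

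## A Reduction to a Matrix Differential Equation (Proof of Lemma 3.1)

Here $C$ denotes absolute constants that do not depend on $k$. Note that $d$, $1/\eta$ and $1/\mu$ are at most $P^C$. We write $X\approx Y$ for $\|X-Y\|\le P^{C-k}$, and $\langle\cdot\rangle$ for an average over one block. Unsubscripted $W,F,H,\hat a,\hat e$ refer to the start of the block. Put
$$B=H+\mu I,\qquad\tilde a_t=a_t-\hat a,\qquad g_t=r_th_t-\mu a_t,\qquad e_t=\phi-F_t^\top a_t.$$
Then $\tilde a_{t+1}=\tilde a_t+\eta g_t$ and $r_t=e_t^\top z_t+\xi_t$. The Gaussian moment formulas give
$$R_t:=\mathbb E_tr_t^2=\operatorname{Var}\xi+\|e_t\|^2,\qquad\mathbb E_t[r_tz_t]=e_t,\qquad\operatorname{Cov}_t(r_tz_t)=R_tI+e_te_t^\top.\tag{A.1}$$

**Step 1: The good event.** Call a step *regular* if, before its sample is drawn, $S\preceq I$, $\|H\|\le3$, $\|H_t\|\le3$ and $\|a_t\|^2\le P^2/\mu$. Let $Z_t$ be any entry of
$$g_t,\qquad g_t\tilde a_t^\top,\qquad g_tg_t^\top,\qquad r_ta_tz_t^\top,$$
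multiplied by the indicator that step $t$ is regular. Then $|Z_t|\le P^C(1+\|z_t\|+|y_t|)^4$, so $D_t=Z_t-\mathbb E_tZ_t$ has $L^P$ norm at most $P^C$.

For martingale differences and $p\ge2$, the inequalities of Burkholder (1988) and Minkowski give
$$\Big\|\sum D_t\Big\|_{L^p}\le p\Big(\sum\|D_t\|_{L^p}^2\Big)^{1/2}.$$
Taking $p=P$ and using Markov's inequality, we get $|\langle D_t\rangle|\le P^C\tau^{-1/2}=P^{C-k}$ except with probability $e^{-P}$. Also $\|z_t\|\le P$ and $|y_t|\le P$ except with probability $e^{-P}$.

The whitening phase involves at most $LP^{3k+C}$ such events. For large $C_0$, they all hold with probability at least $1-\delta$. We work on this event.

**Step 2: Every step of the block is regular.** At a regular step, $\eta\|h_t\|^2\le3\eta P^2\le1-\eta\mu$. Moreover $2r_ta_t^\top h_t\le y_t^2-r_t^2$. Expanding the head update gives
$$\|a_{t+1}\|^2\le(1-\eta\mu)\|a_t\|^2+\eta P^2.$$
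Thus the bound $\|a\|^2\le P^2/\mu$ persists. It holds initially, and a change of stage only shrinks the normalized head.

Each regular step moves $W$ by at most $\gamma P^C$. Since $\gamma\tau=P^{-k}$, induction within the block gives $W_t\approx W$. Hence $\|H_t\|\le3$ for large $k$, and all steps are regular.

**Step 3: The mean of the head.** We have $e_t\approx\hat e-F^\top\tilde a_t$. By (3) and (A.1),
$$F_te_t\approx\mu\hat a-H\tilde a_t,\qquad\mathbb E_tg_t\approx-B\tilde a_t.$$
The sum of the $\eta g_t$ telescopes, so $\langle g_t\rangle\approx0$. Since $\|B^{-1}\|\le1/\mu$, it follows that $\langle\tilde a_t\rangle\approx0$.

**Step 4: The fluctuations of the head.** Let $Q=\langle\tilde a_t\tilde a_t^\top\rangle$ and $R=\langle R_t\rangle$. Average the telescoping identity
$$\tilde a_{t+1}\tilde a_{t+1}^\top-\tilde a_t\tilde a_t^\top=\eta(g_t\tilde a_t^\top+\tilde a_tg_t^\top)+\eta^2g_tg_t^\top.$$
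Using Step 1, Step 3 and (A.1), we obtain
$$BQ+QB\approx\eta\left(RH+\mu^2\hat a\hat a^\top+HQH+BQB\right).$$
The inverse of $X\mapsto BX+XB$ is $\mathcal J(X)=\int_0^\infty e^{-sB}Xe^{-sB}\,ds$. It preserves the semidefinite order and has norm at most $1/(2\mu)$. Therefore
$$Q/\eta\approx\frac R2HB^{-1}+\mathcal J(\mu^2\hat a\hat a^\top)+\mathcal J(HQH+BQB).\tag{A.2}$$
Since $0\preceq HQH+BQB\preceq2\|Q\|B^2$, the last term has norm at most $\|Q\|\|B\|\le3\|Q\|$. The middle term has norm at most $1/8$ by (3). In addition,
$$R\approx\operatorname{Var}\xi+\|\hat e\|^2+\operatorname{tr}(HQ)\le1+2d\|Q\|.$$
Thus $\|Q\|/\eta\le5/8+(d+3)\|Q\|+P^{C-k}$. For large $k$ and $C_0$, this gives $\|Q\|\le\eta$ and $R\le2$.

**Step 5: The motion of the layer.** On the block,
$$\dot W=\eta^{-1}\langle r_ta_tz_t^\top\rangle S^{1/2}\approx\eta^{-1}\langle a_te_t^\top\rangle S^{1/2}\approx\eta^{-1}(\hat a\hat e^\top-QF)S^{1/2}.$$
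Substitute (A.2). Its last term contributes at most $3\sqrt2\,\eta$. For its middle term, the identity $e^{-sB}F=Fe^{-s(F^\top F+\mu I)}$ and (3) give
$$\|\mathcal J(\mu^2\hat a\hat a^\top)F\|\le\frac\mu2\|\hat a\|\,\|F^\top\hat a\|\le\frac{\sqrt\mu}4\|\phi\|^2.$$
Finally, the two main terms of (4) are $P^C$-Lipschitz in $W$ along the block. Evaluating them at $W(s)$ instead of the initial point costs $P^{C-k}$. For large $k$, the total error obeys the bound in (4). ∎

## B The Spectral Filter of One Layer

### B.1 Original Labels (Proof of Proposition 3.2)

Put $K=W^\top W$ and $M=S^{1/2}KS^{1/2}=F^\top F$. The matrices $M$ and $H$ have the same eigenvalues. We argue on the maximal initial interval on which $W$ is invertible and $\|M\|\le2$. Steps 1 and 2 improve both conditions strictly, so this interval is all of $[0,s_1]$.

**Step 1: Invertibility.** Let $\varsigma$ be the least singular value of $W$, with unit left and right singular vectors $p$ and $p'$. Since $W^{-\top}p'=p/\varsigma$, almost everywhere
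$$\dot\varsigma=p^\top\dot Wp'\ge(p^\top v)^2/\varsigma-\varsigma-\zeta\ge-\varsigma-\zeta.$$
Hence $\varsigma\ge e^{-1}-\zeta>1/3$.

**Step 2: An additive estimate.** By (5), $\dot M=-\frac R2(MS+SM)+E'$, where
$$\|E'\|\le2\left(\|F^\top v\|\,\|v\|\,\|W^{-1}\|+\|F\|\zeta\right)\le9\zeta.$$
The homogeneous equation is a contraction, and its solution from $M(0)=S$ is $Se^{-\vartheta S}$. Variation of constants gives
$$\|M-Se^{-\vartheta S}\|\le9\zeta.\tag{B.1}$$
This proves the upper bound on the eigenvalues.

**Step 3: The total contraction.** Let $X=(-\log K)_+$ be the positive part of $-\log K$. Then $\frac12\|X\|_F^2$ is the trace of a $C^1$ function of $K$, and
$$\frac d{ds}\frac12\|X\|_F^2=-2\operatorname{tr}(XW^{-1}\dot W)=-2(W^{-1}v)^\top X(W^{-1}v)+R\operatorname{tr}(XS)-2\operatorname{tr}(XW^{-1}E).$$
The signal term is nonpositive, whatever its size. The other terms sum to at most $\|X\|_F(R\|S\|_F+6\sqrt d\,\zeta)$. Therefore
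$$\|X\|_F\le\vartheta\|S\|_F+6\sqrt d\,\zeta.\tag{B.2}$$

**Step 4: The direction of the contraction.** Work in an eigenbasis of $S$. By (B.1) and $\vartheta\le2$,
$$K_{ii}\le e^{-\vartheta\lambda_i}(1+67\zeta/\lambda_i).$$
Jensen's inequality gives $X_{ii}\ge(-\log K)_{ii}\ge-\log K_{ii}\ge\vartheta\lambda_i-67\zeta/\lambda_i$. Multiplying by $\lambda_i$ removes the small denominators, and summing gives
$$\operatorname{tr}(XS)\ge\vartheta\|S\|_F^2-67d\zeta.$$
Together with (B.2), this yields
$$\|X-\vartheta S\|_F^2\le12\vartheta\|S\|_F\sqrt d\,\zeta+36d\zeta^2+134\vartheta d\zeta\le300d\zeta.$$
The map $A\mapsto e^{-A}$ is $1$-Lipschitz on positive semidefinite matrices, and $e^{-\vartheta S}\succeq e^{-2}I$. Thus
$$K\succeq e^{-X}\succeq e^{-\vartheta S}-\sqrt{300d\zeta}\,I\succeq(1-130\sqrt{d\zeta})\,e^{-\vartheta S}.$$
Conjugating by $S^{1/2}$ proves the lower bound. ∎

### B.2 Added Noise (Proof of Proposition 3.3)

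The matrix $H(H+I)^{-1}WS$ is the gradient of
$$\Psi(W)=\tfrac12\operatorname{tr}\big(H-\log(I+H)\big).$$
This is the sum, over the singular values of $WS^{1/2}$, of $\psi(x)=\frac12(x^2-\log(1+x^2))$. The function $\psi$ is even, and it is convex because $\psi'(x)=x^3/(1+x^2)$ is increasing. A sum of an even convex function of the singular values is a convex function of the matrix (Lewis, 1995). Hence $\Psi$ is convex.

Let $\bar W$ solve the same equation from $I$, with the same $R(s)$ and with $E=0$. Monotonicity of $\nabla\Psi$ gives
$$\|W-\bar W\|_F\le\int\|E\|_F\le\frac1{8b}.$$
The matrix $\bar W$ is diagonal in an eigenbasis of $S$. Its entry $w$ at eigenvalue $\lambda$ satisfies
$$\frac d{ds}w^{-2}=\frac{R\lambda^2}{1+\lambda w^2}\in[\lambda^2/4,\ 2\lambda^2].$$
In particular $1/(2b)\le w\le1$. So $W=(I+D)\bar W$ with $\|D\|\le1/4$, and
$$\tfrac12\bar W^2\preceq W^\top W\preceq2\bar W^2.$$
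This gives $\|H\|\le2$. At $s=b^2$,
$$\min\Big\{\frac\lambda2,\frac1{4b^2}\Big\}\le\frac\lambda{1+2b^2\lambda^2}\le\lambda w^2\le\frac\lambda{1+b^2\lambda^2/4}\le\frac1b.$$
Conjugating the matrix inequality by $S^{1/2}$ finishes the proof. ∎

## C Composition of the Stages (Proofs of Theorems 4.1 and 4.2)

We work on the event of Lemma 3.1. Each proposition gives $\|H\|\le2$ at the end of a block, which allows the lemma to be applied to the next block. The estimates below give $S\preceq I$ at the start of the next stage.

**Step 1: Whitening under Schedule A.** When $W$ is invertible, (3) gives $S^{1/2}\hat e=\mu W^{-1}\hat a$. The first term of (4) is then $vv^\top W^{-\top}$ with $v=\sqrt{\mu/\eta}\,\hat a$, and
$$\|v\|\,\|F^\top v\|\le\frac{\sqrt\mu}{2\eta}=\frac\eta2.$$
Replacing $H(H+\mu I)^{-1}WS$ by $WS$ costs at most $\|\mu(H+\mu I)^{-1}F\|\le\sqrt\mu/2$. So (5) holds with $\zeta=6\eta$. Since $d\le P$ and $1/\alpha\le P$, both $9\zeta$ and $130\sqrt{d\zeta}$ are at most $\alpha/16$ for large $C_0$.

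If $\sigma^2\ge\alpha$, or if every iterate of the whitening phase has $\mathcal E\ge\alpha$, then $R\ge\alpha$ in every block. In either case $\alpha\le\vartheta\le2$ at the end of each stage.

Suppose a stage starts with $m_0I\preceq S\preceq I$, where $0<m_0\le\alpha/16$. Proposition 3.2 gives
$$\|qH\|\le e^{\alpha/2}(e^{-\alpha}+\alpha/16)\le1.$$
The minimum of $\lambda e^{-2\lambda}$ on $[m_0,1]$ is attained at $m_0$, so
$$\lambda_{\min}(qH)\ge e^{\alpha/2}(1-\alpha/16)\,m_0e^{-2m_0}\ge e^{\alpha/4}m_0.$$
Start from $m_0=\min\{1/\kappa,\alpha/16\}$. Each stage multiplies the lower bound by $e^{\alpha/4}$ until it reaches $\alpha/16$, after which it is maintained. Since $e^{\alpha L/4}\ge\kappa$, the run whitens.

**Step 2: Whitening under Schedule B.** Here $R\ge1/2$, and the signal term in (4) has norm at most $\eta^{-1}\|\phi\|^2\le\eta$. Absorbing it into $E$ gives $\|E\|_F\le7\sqrt d\,P^{-4}\le1/(8b^3)$.

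By Proposition 3.3, a stage that starts with $m_0I\preceq S\preceq I$ ends with
$$\min\{bm_0/8,\ 1/(16b)\}\,I\preceq qH\preceq I.$$
Since $(b/8)^L\ge\kappa$, the run whitens.

**Step 3: The fitting phase.** The normalized features now have covariance $mI\preceq S\preceq I$. Undo the label scaling of Schedule B. Let $a^*$ be the head that represents the target, and put $\Delta=a-a^*$. We have $\|a^*\|^2\le1/m$, and Lemma 3.1 gives $\|a\|^2\le P^{18}$. So initially $\|\Delta\|^2\le P^{19}$.

The normalized rate is $\eta'=m\varepsilon/(3d)\le1/(d+2)$. The Gaussian moment formulas give
$$\begin{aligned}\mathbb E_t\|\Delta_{t+1}\|^2&=\|\Delta_t\|^2-2\eta'\Delta_t^\top S\Delta_t+\eta'^2\left[(\sigma^2+\Delta_t^\top S\Delta_t)\operatorname{tr}S+2\Delta_t^\top S^2\Delta_t\right]\\&\le(1-\eta'm)\|\Delta_t\|^2+\eta'^2d.\end{aligned}\tag{C.1}$$
Since $\mathcal E\le\|\Delta\|^2$, the expected error after $n_{\rm fit}$ steps is at most $\varepsilon/2+\varepsilon/3$. The total number of samples is $LT+n_{\rm fit}$, which gives both stated bounds. ∎

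## D The Depth Hierarchy

### D.1 Lower Bound (Proof of Theorem 4.3)

Let $p_\ell=(3^\ell-1)/2$, so that $p_{\ell+1}=3p_\ell+1$ and $d\ge p_L+2$. Take $\Sigma=\operatorname{diag}(\lambda_i)$ with
$$\sqrt{\lambda_i}=\begin{cases}1,&i=1,\\ n^{-6\ell},&p_{\ell-1}+2\le i\le p_\ell+1,\quad 1\le\ell\le L,\\ \kappa^{-1/2},&i\ge p_L+2.\end{cases}$$
Let $\Sigma^{1/2}\beta=\mathbf e_d/\sqrt2$, where $\mathbf e_i$ are the coordinate vectors. Write $x=\Sigma^{1/2}z$ and $G_\ell=W_\ell\cdots W_1\Sigma^{1/2}$.

**Step 1: The good event.** Except with probability $2/n$, each of the first $n$ steps satisfies
$$\|z_t\|^2\le n,\qquad r_t^2\le n\,\mathbb E_tr_t^2,\qquad\|u_t\|\ge n^{-2}\|S\|^{1/2}.$$
The first two bounds fail with probability exponentially small in $n$, since $r_t$ is conditionally a centered Gaussian. The third fails with probability at most $n^{-2}$ per step, as one sees by projecting on a top eigenvector of $S$. Assume that this event holds and that the run is $n$-tame.

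**Step 2: A surviving subspace.** We claim that there is a subspace $U_\ell$ of codimension at most $p_\ell$ such that, throughout stage $\ell$,
$$(1-1/n)^\ell\|\Sigma^{1/2}v\|\le\|G_\ell v\|\le(1+1/n)^\ell\|\Sigma^{1/2}v\|\qquad(v\in U_\ell).\tag{D.1}$$
This is trivial for $\ell=0$. Both factors lie in $[1/2,2]$, because $L\le n/2$.

Suppose (D.1) holds for some $\ell<L$. The subspace $U_\ell$ meets the span of the first $p_\ell+1$ coordinates nontrivially, so
$$\|G_\ell\|\ge\tfrac12n^{-6\ell}.\tag{D.2}$$
The vectors of $U_\ell$ that vanish on those coordinates form a subspace of codimension at most $2p_\ell+1$. By the min-max principle, the $(2p_\ell+2)$-th singular value of $G_\ell$ is at most $2n^{-6\ell-6}\le4n^{-6}\|G_\ell\|$.

In stage $\ell+1$ we have $W=I+\sum_tc_tu_t^\top$, where $c_t=\gamma_tr_ta_t$ and $u_t=G_\ell z_t$. By tameness each summand has norm at most $2n$. Step 1 then gives $\|c_t\|\le2n^3/\|G_\ell\|$. If $w$ is orthogonal to the first $2p_\ell+1$ left singular vectors of $G_\ell$, then
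$$\|(W-I)w\|\le\sum_t\|c_t\|\,\|z_t\|\,\|G_\ell^\top w\|\le8n^{-3/2}\|w\|\le\|w\|/n.$$
Let $U_{\ell+1}$ consist of those $v\in U_\ell$ for which $G_\ell v$ is such a vector. Its codimension is at most $3p_\ell+1=p_{\ell+1}$, and (D.1) follows for $\ell+1$.

**Step 3: The head stays too small.** Let $G=W_L\cdots W_1\Sigma^{1/2}$. The argument for (D.2) applies at all times, so $\|G\|\ge\frac12n^{-6L}$. We also have $|r_t|\le n$ and $\eta_t\|G\|^2\le n$. One step therefore increases $\|a\|$ by at most
$$\eta_t|r_t|\,\|G\|\,\|z_t\|\le n^{5/2}/\|G\|.$$
Hence $\|a\|\le2n^{6L+7/2}$. Tameness gives $\|G\mathbf e_d\|\le n^L\kappa^{-1/2}$. Consequently
$$|a^\top G\mathbf e_d|\le2n^{7L+7/2}\kappa^{-1/2}\le2/n,$$
and every iterate has $\mathcal E\ge(2^{-1/2}-2/n)^2\ge1/4$. ∎

Only Step 2 uses the order in which the layers are trained. If $\|W_\ell^{-1}\|\le n$ for all $\ell$, then $\|G\|\ge n^{-L}$ directly. Step 3 then applies to simultaneous training as well, with $H=GG^\top$.

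### D.2 Matching the Bounds (Proof of Corollary 4.4)

For the lower bound, apply Theorem 4.3 with $n=\lfloor\kappa^{1/(23L)}\rfloor$. A run that is tame for a smaller parameter is also $n$-tame.

For the upper bound, use Schedule B with $\delta=1/10$ and $\varepsilon=1/40$, and let $n=LT+n_{\rm fit}\ge P^{3k}$. Since $3^L\le d\le\kappa^{1/L}$, we have $n\le\kappa^{C_1/L}$.

It remains to check tameness. On the event of Lemma 3.1, the three products in (2) are at most one, and $\|W_\ell\|\le2$ by Appendix B.2 and Step 2 of Appendix A. During whitening, $\mathbb E_tr_t^2\le P^C$ with $C$ independent of $k$.

During fitting, (C.1) shows that $\|\Delta_t\|^2+(n_{\rm fit}-t)\eta'^2d$ is a nonnegative supermartingale with initial value at most $2P^{19}$. It stays below $20P^{19}$ except with probability $1/10$, and then the run is $n$-tame. By Markov's inequality, the final error is at least $1/4$ with conditional probability at most $1/10$. The success probability is thus at least $7/10$. ∎

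## E Two-Layer Networks (Proof of Theorem 4.5)

Take $\Sigma=\operatorname{diag}(1,\lambda,\lambda,\lambda,1/\kappa)$ with $\lambda=n^{-6}$, and $\Sigma^{1/2}\beta=\mathbf e_5/\sqrt2$. Write $x=\Sigma^{1/2}z$ and $F=W\Sigma^{1/2}$, so that
$$F_{t+1}=F_t+\gamma_tr_ta_t(\Sigma z_t)^\top.$$
Let $Y_t$ consist of the three middle columns of $F_t$, and let $z_t'\in\mathbb R^3$ be the corresponding part of $z_t$. Put
$$c_t=\gamma_t|r_t|\,\|a_t\|,\qquad\Gamma_t=\|Y_0\|_F+\lambda\sum_{j<t}c_j.$$
The idea is that each update deposits noise in $Y$, and that stable steps cannot remove it.

**Step 1: Noise enters.** If $a_t\ne0$, let $w=Y_t^\top a_t/\|a_t\|$. The corresponding row of $Y_{t+1}$ is $w\pm\lambda c_tz_t'$. Project it onto a plane orthogonal to $w$. The projection of $z_t'$ has norm below $1/n$ with probability at most $1/(2n^2)$. So, except with probability $1/(2n)$,
$$\|Y_{t+1}\|_F\ge\lambda c_t/n\qquad\text{for all }t<n.\tag{E.1}$$
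The same argument shows that $Y_t\neq0$ almost surely.

**Step 2: Noise remains.** Write $r_t=r_t'-a_t^\top Y_tz_t'$, where $r_t'$ is conditionally independent of $z_t'$. Define
$$\tilde Y_{t+1}=Y_t+\lambda\gamma_tr_t'a_tz_t'^\top.$$
Given the past and $r_t'$, we have $\|\tilde Y_{t+1}\|_F^2=A+\|w+\varrho z_t'\|^2$ for constants $A\ge0$ and $\varrho$, with $A+\|w\|^2=\|Y_t\|_F^2$. The function $w\mapsto(A+\|w\|^2)^{-1/2}$ is superharmonic on $\mathbb R^3$. Hence
$$\mathbb E_t\left[\|Y_t\|_F/\|\tilde Y_{t+1}\|_F\right]\le1,$$
which is also trivially true when $a_t=0$.

The products of these ratios from any fixed starting time form a nonnegative supermartingale. By the maximal inequality and a union bound over starting times, except with probability $1/n$,
$$\prod_{i=j}^{t-1}\frac{\|Y_i\|_F}{\|\tilde Y_{i+1}\|_F}\le n^2\qquad\text{for all }j<t\le n.\tag{E.2}$$

Assume (E.1), (E.2), $\|z_t\|^2\le n$ and $r_t^2\le n\,\mathbb E_tr_t^2$ for all $t<n$. For large $C_0$, these hold together with probability at least $1-2/n$. Assume also that the run is $n$-stable. Then
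$$\|Y_{t+1}-\tilde Y_{t+1}\|_F\le\lambda\gamma_t\|a_t\|^2\|z_t\|^2\|Y_t\|_F\le n^{-4}\|Y_t\|_F\le n^{-2}\|\tilde Y_{t+1}\|_F.$$
Combining this with (E.2) gives $\|Y_j\|_F\le2n^2\|Y_t\|_F$ for $j\le t$. By (E.1),
$$\Gamma_t\le4n^4\|Y_t\|_F\le7n^4\|F_t\|.\tag{E.3}$$

**Step 3: The target is not reached.** Since $|r_t|\le n$, we have
$$\|a_{t+1}\|\le\|a_t\|+n^{3/2}\eta_t\|F_t\|,\qquad\Gamma_{t+1}\le\Gamma_t+\lambda n\gamma_t\|a_t\|.$$
Multiplying the last three inequalities of (2) gives $\eta_t\gamma_t\|F_t\|\,\|a_t\|\le n^{3/2}$. With (E.3), we obtain
$$\|a_{t+1}\|\Gamma_{t+1}\le\|a_t\|\Gamma_t+7n^{13/2}+\lambda n^2+\lambda n^4\le\|a_t\|\Gamma_t+n^7.$$
Initially $\|a_0\|\Gamma_0\le n\sqrt{3\lambda}\le1$. Thus $\|a_t\|\Gamma_t\le2n^8$ throughout.

The assumption on the initial columns gives $\|F_0\mathbf e_5\|\le n(\kappa\lambda)^{-1/2}\Gamma_0$. Each step moves this column by at most
$$\sqrt n\,c_t/\kappa\le n(\kappa\lambda)^{-1/2}\lambda c_t.$$
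Therefore $\|F_t\mathbf e_5\|\le n^4\kappa^{-1/2}\Gamma_t$, and
$$|a_t^\top F_t\mathbf e_5|\le2n^{12}\kappa^{-1/2}\le2/n.$$
Every iterate thus has $\mathcal E\ge(2^{-1/2}-2/n)^2\ge1/4$. ∎
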